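\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Bitcoin over Time: How Many Miners Can an Equilibrium Hold?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnosti and Weinberg showed that mining is concentrated when miners invest once. With proportional rewards, a $20\%$ cost advantage over an active rival forces a $20\%$ market share. With rewards proportional to $q_i^\alpha$ for $\alpha>1$, at most $m=\frac{\alpha}{\alpha-1}$ miners participate. They argued informally that dynamics would not alter their conclusion.

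We determine how far these bounds extend when miners can buy hardware in every period. Purchases are public and permanent, the discount factor is $1-1/T$, and equilibria are pure and subgame perfect.
\begin{itemize}
\item With identical costs and fixed $\alpha$, the largest number of participants in an equilibrium, as $T\to\infty$, is $(1+o(1))\,m(\alpha T)^m$ if $1<\alpha<2$, and $\Theta(T^{m(m-1)})$ if $\alpha\ge2$. The largest number who can split the market equally from the first period on is $\Theta(T^{m-1})$.
\item With $\alpha=1$ and costs within a factor $\rho$ of each other, every division of the market that gives nobody more than a third is an equilibrium outcome once $T\ge2000\rho^2$, however many miners there are. The dependence on $\rho$ is optimal up to a logarithmic factor.
\end{itemize}
Economies of scale therefore still cap the number of miners, but for $\alpha<2$ the one-shot cap becomes the exponent of the new one.
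\end{abstract}

\section{Introduction}\label{sec:intro}

Anyone may mine Bitcoin, yet a few firms do most of the mining. Arnosti and Weinberg \cite{AW} explain this with a one-shot game in which miner $i$ buys $q_i$ units of hardware at unit cost $c_i$ and receives the fraction $q_i^\alpha/\sum_jq_j^\alpha$ of a fixed prize. They prove two bounds, each valid in every pure equilibrium. If $\alpha=1$ and miner $i$ invests, then each miner $j$ has market share at least $1-c_j/c_i$. If $\alpha>1$, then each participant has market share at least $1/m$, where
\[m=\frac{\alpha}{\alpha-1},\]
and so there are at most $m$ participants.\footnote{These are Corollary 2 and Theorem 2 of the November 2018 arXiv version, to which we refer throughout.}

Real miners can buy hardware whenever they like. The concluding section of \cite{AW} raises this point and suggests that it leaves the message intact. The natural way to strengthen the two bounds is thus to prove them for every equilibrium of a game with repeated purchases. There is some reason to expect this to work. Hardware lasts, so a miner who seizes the market still owns it when the retaliation begins, and economies of scale leave small rivals poorly placed to retaliate.

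We show that neither bound extends, and we find what replaces the second. Write the discount factor as $1-1/T$. In pure subgame-perfect equilibria:
\begin{itemize}
\item Theorem~\ref{thm:costs} shows that when $\alpha=1$ and $T$ exceeds a constant times the squared cost ratio, any market shares of at most $1/3$ each can arise. Even the most efficient miner can be shut out.
\item Theorem~\ref{thm:count} shows that with identical costs, at most $m(\alpha T)^m+m^2T$ miners participate. For each fixed $\alpha\in(1,2)$ this is attained as $T\to\infty$, including the leading constant. For $\alpha\ge2$ the correct order is $T^{m(m-1)}$.
\end{itemize}
For a concrete comparison, take identical costs and $\alpha=1.05$, so that the one-shot game allows $21$ miners. Theorem~\ref{thm:equal} gives an equilibrium with a million equal miners at $T=12{,}000$, which corresponds to daily purchases and an annual discount rate of about $3\%$.

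\subsection{What Changes When Miners Can Buy Again?}

We make one change to the model of \cite{AW}. The prize is paid as a stream, with the fraction $1/T$ of its present value arriving in the first period, and miners may add to their hardware before each payment. Holdings are public, and hardware is never sold, switched off, or worn out. If all purchases occur in the first period, the payoffs are exactly those of the one-shot game.

This is not a repeated game, because every action changes all later periods. In particular, the only way to punish a miner is to buy hardware. That expense is permanent, and a miner will bear it only if her future revenue covers it. Our bounds come from working out how much punishment small miners can afford.

\subsection{Overview of Results}

Section~\ref{sec:prop} treats asymmetric costs and introduces the idea behind our constructions. A miner who deviates is asked to pay a \emph{fine} by buying hardware that she does not want. Her rivals expand slightly at the same time. If she pays, all buying stops. If she refuses, they expand again. The rivals thus pay for only one step of an arms race, while the deviator is threatened with all of it.

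Section~\ref{sec:eos} treats economies of scale. Let $A=(\sum_jq_j^\alpha)^{1/\alpha}$ be the scale of the market in the first period. Three constraints determine the number of miners.
\begin{itemize}
\item \emph{Entry.} Very small miners break even only if $A$ is small. At most $\alpha A^{-m}$ miners can ever participate.
\item \emph{Raids.} If $A$ is much less than $1/T$, a poor miner profits by capturing a single period's prize.
\item \emph{Preemption.} A miner of size $b$ needs on the order of $b^{1-\alpha}$ periods to double in size against a dominant rival. Unless someone has size of order $T^{1-m}$, a poor miner profits by taking over the market.
\end{itemize}
Raids are the tighter constraint when $\alpha<2$, and preemption is when $\alpha>2$. The main work is to show that there is no further obstacle: one rival of size $\Theta(T^{1-m})$ suffices to discipline a miner who holds almost the entire market (Proposition~\ref{prop:punish}).

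\section{Related Work}

Two lines of work are relevant. One studies concentration in mining, and the other studies contests and irreversible investment in general.

\subsection{Cryptocurrencies}

The closest work is \cite{AW}. Capponi, \'Olafsson and Alsabah \cite{COA} place a hardware investment stage before the mining competition, and find that investment can reduce concentration. Li, Reppen and Sircar \cite{LRS} study a dynamic mean field game in which wealth drives concentration. Prat and Walter \cite{PW} model irreversible hardware purchases by competitive miners under free entry. Kiffer and Rajaraman \cite{KR} obtain more decentralized equilibria than \cite{AW} by making the prize depend on the total hash rate. We keep the reward rule of \cite{AW} and vary only the timing.

\subsection{Contests and Irreversible Investment}

The one-shot game is Tullock's contest \cite{Tul}. Participation under increasing returns is analyzed in \cite{PV,CH}. Yildirim \cite{Yil} lets contestants add effort over several rounds before a single prize is awarded.

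That threats of further investment can restrain owners of durable capital goes back to Spence \cite{Spe} and Fudenberg and Tirole \cite{FT}; see Steg \cite{Ste} for a recent treatment. Feuerstein and Gersbach \cite{FG} and Fagart \cite{Fag} study the opposing force, namely that a deviator can commit to a large capacity. Our verification method is the self-generation technique of Abreu, Pearce and Stacchetti \cite{APS}. Punishments in which the deviator cooperates, enforced by the threat of starting over, are due to Abreu \cite{Abr}, and fines play this role in games with transfers \cite{GK}.

It is thus no surprise that dynamics create new equilibria. Our contribution is the sharp count of participants under economies of scale, including the change of regime at $\alpha=2$. This requires punishments that work for any number of miners and for enforcers whose size vanishes at the fastest possible rate. We know of no earlier result of this kind.

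\section{Asymmetric Costs over Time}\label{sec:prop}

There are $n\ge2$ miners and periods $t=0,1,\dots$. Holdings start at $q^{-1}=0$. In period $t$, having seen all earlier holdings, the miners simultaneously choose $q_i^t\ge q_i^{t-1}$. Miner $i$ pays $c_i(q_i^t-q_i^{t-1})$, where $c_i>0$, and receives $(1-\delta)x_i(q^t)$. Here $x_i(q)=q_i^\alpha/\sum_jq_j^\alpha$, with $x_i(0)=0$, and $\delta=1-1/T\in(0,1)$ is the discount factor. An \emph{equilibrium} is a subgame-perfect equilibrium in pure strategies. A miner \emph{participates} if she ever buys hardware on the equilibrium path.

The \emph{state} $k$ of a subgame is the vector of holdings with which it begins. A miner's \emph{value} in the subgame is her discounted revenue minus her discounted spending from then on. Her \emph{net payoff} is her value minus the sunk cost $c_ik_i$. If the subgame's path is $q^0,q^1,\dots$, summation by parts shows that the net payoff equals
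\begin{equation}\label{eq:net}
(1-\delta)\sum_{s\ge0}\delta^sU_i(q^s),\qquad\text{where }U_i(q)=x_i(q)-c_iq_i.
\end{equation}
A miner can always stop buying, so \emph{equilibrium values are nonnegative in every subgame}. In particular, total discounted spending is at most $1$.

\begin{theorem}\label{thm:costs}
Let $\alpha=1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\max_jc_j\le\rho\min_jc_j$ and $T\ge2000\rho^2$. For any $s_1,\dots,s_n\in[0,1/3]$ with sum $1$, there is an equilibrium in which each miner $j$ has market share $s_j$ in every period.
\item Suppose that $\rho>40$, that $c_j\ge\rho c_1$ for all $j\ne1$, and that $T<\rho^2/(80\ln\rho)$. Then miner $1$ participates in every equilibrium.
\end{enumerate}
\end{theorem}

\begin{example}
Example 1 of \cite{AW} has $c_i=i/(i+1)$. In the one-shot game, only the seven cheapest miners invest. Since $\rho\le2$, for $T\ge8000$ any $n\ge3$ miners can instead split the market equally. If $n\ge10$, there is also an equilibrium in which the seven cheapest miners are exactly the ones who stay out.
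\end{example}

\subsection{Proof of Theorem~\ref{thm:costs}}

We begin with a tool for verifying equilibria, valid for every $\alpha\ge1$. For later use, we allow a continuous increasing cost $C_j(q_j)$ with $C_j(0)=0$ in place of $c_jq_j$. Growing from $k_j$ to $z$ then costs $C_j(z)-C_j(k_j)$, and $U_j(q)=x_j(q)-C_j(q_j)$.

A \emph{plan} at state $k$ is a pair $(k,p)$ such that $p\ge k$ and moving from $k$ to $p$ costs each miner at most $1$. It tells the miners to move to $p$ at once and buy nothing afterward, which gives net payoffs $U_j(p)$. A family of plans is \emph{self-enforcing} if it contains a plan at every state and has the following property. For each plan $(k,p)$ in the family, each miner $j$, and each $z\ge k_j$ with $z\ne p_j$, the family contains a plan $(k',p')$ at $k'=(z,p_{-j})$ such that
\begin{equation}\label{eq:ic}
(1-\delta)U_j(k')+\delta U_j(p')\le U_j(p).
\end{equation}

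\begin{lemma}\label{lem:self}
Every plan $(k,p)$ in a self-enforcing family is the outcome of an equilibrium of the subgame at $k$.
\end{lemma}
\begin{proof}
Let the miners follow the current plan. After a deviation by one miner, they switch to the plan given by \eqref{eq:ic}. After a deviation by several, they switch to any plan in the family at the new state.

Starting at any history, suppose that $j$ alone uses another strategy. Let $q^t$ be the resulting holdings and $p^t$ the prescribed ones. Then $U_j(p^t)\ge(1-\delta)U_j(q^t)+\delta U_j(p^{t+1})$ for all $t$, so
\[U_j(p^0)\ge(1-\delta)\sum_{s<t}\delta^sU_j(q^s)-\delta^t\bigl(C_j(q_j^{t-1})+1\bigr).\]
Either $j$'s payoff is $-\infty$ or the last term tends to $0$. In both cases she does not gain.
\end{proof}

Since $U_j$ is nonincreasing in the holdings of $j$'s rivals, some deviations need no punishment.

\begin{observation}\label{obs:static}
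If $U_j(w,p_{-j})\le U_j(p)$ for all $w\ge z$, then every plan at $k'$ satisfies \eqref{eq:ic}.
\end{observation}

Call a plan \emph{static} if each $p_j$ maximizes $U_j(\cdot,p_{-j})$ on $[k_j,\infty)$. Observation~\ref{obs:static} covers all deviations from static plans.

\begin{proposition}\label{prop:prop}
Let $\alpha=1$, $\rho\ge1$ and $T\ge2000\rho^2$. Let $q^*$ satisfy $\sum_jq_j^*=1/\rho$, with $q_j^*\le1/(3\rho)$ and $U_j(q^*)\ge0$ for all $j$. Suppose that $C_j'(z)\ge\min(1,2/z)$ for all $z>0$, that $C_j'(z)\le\rho$ for all $z>q_j^*$, and that every state has a static plan. Then $(0,q^*)$ is the outcome of an equilibrium.
\end{proposition}

\begin{proof}
Call miner $j$ \emph{established} at $k$ if $k_j\ge q_j^*$. Let $\Omega$ be the set of states at which at most one miner is not established. This set is closed under purchases. At a state in $\Omega$, the established rivals of any miner hold at least $1/(3\rho)$, and hence at least half of what all her rivals hold.

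Put $\eta=1/(40\rho)$ and $\mu=1/(\eta T)$. For $R\ge1/(3\rho)$ we have $\mu/R\le0.06$ and $1/(2TR)\le0.001$. For such $R$, define
\[\nu(z,R)=\begin{cases}\frac12+\mu\,\frac{2-z-R}{R}&\text{if }z+R\le2,\\[2pt] \frac1{z+R}&\text{if }z+R\ge2.\end{cases}\]

\emph{The punishments.} Fix $k\in\Omega$ and a miner $i$. Write $a=k_i$, $R=\sum_{j\ne i}k_j$, $Q=a+R$ and $G=2-Q$. We construct a plan that gives $i$ the value $a\,\nu(a,R)$. If $Q\ge2$, take $p=k$. This plan is static, because marginal revenue at a holding $z$ is at most $\min(1/2,1/z)$.

If $Q<2$, the established rivals of $i$ scale up by a common factor so that her rivals' total becomes $R^+=R(1+\eta G)$. The factor is at most $1+2\eta G$, so each rival $j$ spends at most $0.05\,Gk_j$. Note that
\begin{equation}\label{eq:gap}
2-a-R^+=G(1-\eta R)\ge0.95\,G.
\end{equation}
If $i$ stays at $a$, her value is at least $a(\frac12+\frac{0.95G}4)\ge a\,\nu(a,R)$. If she moves to $z=2-R^+$, it is at most $z/2-(z-a)\le a/2$. So some $p_i\in[a,2-R^+]$ gives her exactly $a\,\nu(a,R)$, and this completes the plan.

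Let $P=p_i+R^+\le2$. From $p_i/P-(p_i-a)\ge a/2$ we get $p_i-a\le2p_i(1/P-1/2)\le2-P$. Hence $2-a-R^+\le2(2-P)$, and \eqref{eq:gap} gives
\begin{equation}\label{eq:room}
\frac1P-\frac12\ge\frac{2-P}4\ge0.118\,G.
\end{equation}

\emph{Deviations.} Our family consists of these punishments, all static plans, and $(0,q^*)$. Suppose that miner $j$ deviates to $z$ while her rivals hold $R'$ in total, that the resulting state is in $\Omega$, and that she is then punished. The left side of \eqref{eq:ic} is
\[D_j(z,R')=z\,\beta(z,R')-C_j(z),\qquad\text{where }\beta(z,R')=\frac1{T(z+R')}+\delta\,\nu(z,R').\]
If $z+R'\ge2$, then $\beta=1/(z+R')$. Otherwise
\begin{equation}\label{eq:beta}
\beta(z,R')=\frac12+(2-z-R')\left(\frac1{2T(z+R')}+\frac{\delta\mu}{R'}\right)\le\frac12+0.061\,(2-z-R').
\end{equation}
Thus $\beta$ is nonincreasing in $z$ and at most $C_j'(z)$, so $D_j$ is nonincreasing in $z$. Every unilateral deviation from $(0,q^*)$ lands in $\Omega$, and $D_j(z,R')\le D_j(0,R')=0\le U_j(q^*)$, so that plan satisfies \eqref{eq:ic}.

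For a punishment with $Q<2$, it suffices to show that $U_j(p)\ge D_j(k_j,P-p_j)$ for all $j$. For a rival $j$, \eqref{eq:room} and \eqref{eq:beta} give
\[U_j(p)+C_j(k_j)\ge k_j\left(\frac1P-0.05\,G\right)\ge k_j\left(\frac12+0.061\,G\right)\ge k_j\,\beta(k_j,P-p_j).\]
For $i$, we need $\beta(a,R^+)\le\nu(a,R)$. Since $\frac{1-\eta R}{1+\eta G}\le1-\frac{\eta(R+G)}2$ and $\mu\eta=1/T$, equations \eqref{eq:gap} and \eqref{eq:beta} give
\[\beta(a,R^+)\le\frac12+G\left(\frac1{2TQ}+\frac\mu R-\frac{R+G}{2TR}\right).\]
It remains to check that $Q(R+G)\ge R$. This is clear if $Q\ge1$, and otherwise $G>1$ and $Q\ge R$. The family is therefore self-enforcing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costs}(i)]
Choose units so that all costs lie in $[1,\rho]$, and apply Proposition~\ref{prop:prop} with $q^*=s/\rho$. To find a static plan at a state $k$, choose $Q>0$ with $\sum_j\max(k_j/Q,\,1-c_jQ)=1$, which is possible by the intermediate value theorem. The profile $p_j=\max(k_j,\,Q(1-c_jQ))$ has total $Q$. It satisfies $(1-x_j(p))/Q\le c_j$, with equality whenever $p_j>k_j$. By concavity, $(k,p)$ is static.
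\end{proof}

The converse rests on the fact that a very efficient miner can pay a fine only by buying a great deal of hardware. This leaves her rivals too little revenue to finance their own expansion.

\begin{proof}[Proof of Theorem~\ref{thm:costs}(ii)]
Choose units so that $c_1=1/\rho$ and $c_j\ge1$ for $j\ne1$. Suppose that miner $1$ does not participate, so that her payoff is $0$. Let her instead buy $8$ units in period $0$ and nothing later, and let $R_t$ be her rivals' resulting total in period $t$. Then $R_0\le1$. We claim that
\begin{equation}\label{eq:slow}
R_t-R_{t-1}\le\frac{4\ln\rho}\rho\qquad\text{whenever }1\le t\le T/2\text{ and }R_{t-1}\le2.
\end{equation}

Consider the equilibrium continuation from period $t$. Miner $1$ could have returned to her equilibrium strategy at that point, and $\delta^t\ge1/2$, so her value in this continuation is at most $16/\rho$. Let $a_s\ge8$ and $\tilde R_s$ be the holdings of miner $1$ and her rivals in its periods $s=0,1,\dots$, so that $\tilde R_0=R_t$. Let $\langle\cdot\rangle$ denote the average with weights $(1-\delta)\delta^s$, and let $Y=\langle\tilde R_s/(a_s+\tilde R_s)\rangle$ be the rivals' revenue. Their values are nonnegative, so
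\begin{equation}\label{eq:Y}
R_t-R_{t-1}\le\langle\tilde R_s-R_{t-1}\rangle\le Y,\qquad\text{and hence}\qquad Y\le2\langle1/a_s\rangle+Y/8.
\end{equation}
Miner $1$'s revenue through period $s$ is at least $1-\delta^{s+1}-Y$, and her value afterward is nonnegative. Her spending must therefore satisfy $(a_s-8)/\rho\ge1-\delta^{s+1}-Y-16/\rho$. Identifying period $s$ with the interval $(1-\delta^s,1-\delta^{s+1}]$, we obtain
\[\langle1/a_s\rangle\le\int_0^1\frac{dy}{\max(8,\,\rho(y-Y)-8)}\le\frac Y8+\frac2\rho+\frac{\ln(\rho/8)}\rho\le\frac Y8+\frac{\ln\rho}\rho.\]
With \eqref{eq:Y}, this gives $Y\le3.2\ln\rho/\rho$ and proves \eqref{eq:slow}.

Consequently $R_t\le2$ for all $t\le\tau=\min(T/2,\,\rho/(4\ln\rho))$. In each of these periods, miner $1$ earns discounted revenue at least $\frac45\cdot\frac1{2T}$. Our hypotheses give $\tau>20T/\rho$, so her revenue exceeds her cost $8/\rho$. This is a contradiction.
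\end{proof}

\section{Economies of Scale over Time}\label{sec:eos}

We now take $\alpha>1$ and identical costs, normalized to $c_i=1$. Recall that $m=\alpha/(\alpha-1)$, so $m-1=1/(\alpha-1)$. Let $N(\alpha,T)$ be the largest number of participants over all $n$ and all equilibria. Asymptotic notation refers to $T\to\infty$ with $\alpha$ fixed.

\begin{theorem}\label{thm:count}
For all $\alpha>1$ and $T>1$, every equilibrium has at most $m(\alpha T)^m+m^2T$ participants. Moreover,
\[N(\alpha,T)=\begin{cases}(1+o(1))\,m(\alpha T)^m&\text{if }1<\alpha<2,\\[2pt] \Theta\bigl(T^{m(m-1)}\bigr)&\text{if }\alpha\ge2.\end{cases}\]
\end{theorem}

A market can have many participants and still be concentrated, so we also consider market shares. An \emph{equal split} is an equilibrium in which all $n$ miners buy the same positive amount in period $0$ and nothing later.

\begin{theorem}\label{thm:equal}
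For each $\alpha>1$ there are constants $\gamma_1,\gamma_2>0$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item In every equilibrium with $q^0\ne0$, some miner has market share at least $\gamma_1T^{1-m}$ in period $0$.
\item For all sufficiently large $T$, an equal split exists whenever $3\le n\le\gamma_2T^{m-1}$.
\item If $\alpha\le1.1$, then for every $T$, an equal split exists whenever $3\le n\le(T/3000)^{(m-1)/2}$.
\end{enumerate}
\end{theorem}

Part (iii) gives up half of the exponent in exchange for explicit constants. For any fixed $T>3000$, it combines with Theorem~\ref{thm:count} to show that $\ln N(\alpha,T)$ is of order $m$ as $\alpha\to1$. Its proof, in Appendix~\ref{app:explicit}, is a reduction to Proposition~\ref{prop:prop}.

\begin{remark}
For $\alpha<2$, durable hardware permits far larger equal splits than rented hardware does. Suppose that holdings may decrease, with payoffs still given by \eqref{eq:net}, and that an equilibrium repeats one profile $q$ with $N\ge4^m$ participants. Each participant breaks even, so $q_j^\alpha\ge S^m$, where $S=\sum_jq_j^\alpha$. Summing gives $S^{1/\alpha}\le N^{-1/m}\le1/4$. The poorest miner earns at most $1/N$, and could earn at least $1/(4T)$ by renting $1/4$ for one period and then quitting. Hence $N\le4T$, whereas $m-1>1$.
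\end{remark}

Throughout the proofs, write $\|q\|=(\sum_jq_j^\alpha)^{1/\alpha}$ and
\[\kappa=\max_{z>0}\frac{z^{\alpha-1}}{z^\alpha+1}=\frac{(\alpha-1)^{1/m}}\alpha<1,\qquad\text{so that}\qquad\alpha\kappa^{-m}=m\alpha^m.\]
For $q_{-j}\ne0$, we then have
\begin{equation}\label{eq:kappa}
x_j(z,q_{-j})\le\kappa z/\|q_{-j}\|.
\end{equation}
Equality holds at $z=\|q_{-j}\|/(m\kappa)$, where the share is $1/m$. For $q\ne0$ and $i\ne j$, we also have
\begin{equation}\label{eq:deriv}
0\le\frac{\partial x_j}{\partial q_j}\le\frac{\alpha q_j^{\alpha-1}}{\|q\|^\alpha}\le\frac\alpha{\|q\|},\qquad 0\le-\frac{\partial x_j}{\partial q_i}=\frac{\alpha q_i^{\alpha-1}q_j^\alpha}{\|q\|^{2\alpha}}\le\frac\alpha{\|q\|}.
\end{equation}

\subsection{Proof of the Upper Bounds}

The next three lemmas are the entry, raid and preemption constraints from the introduction.

\begin{lemma}\label{lem:entry}
An equilibrium with $q^0\ne0$ has at most $\alpha\|q^0\|^{-m}$ participants.
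\end{lemma}
\begin{proof}
Let $S_t=\|q^t\|^\alpha$. A participant $j$ has nonnegative payoff, so by \eqref{eq:net} there is a period $t$ with $q_j^t>0$ and $U_j(q^t)\ge0$. This means that $(q_j^t)^\alpha\ge S_t^m$. Since $S_t$ is nondecreasing,
\[1\le\sum_{s\ge0}\frac{(q_j^s)^\alpha-(q_j^{s-1})^\alpha}{S_s^m}.\]
Summing over $j$ bounds the number of participants by
\[S_0^{1-m}+\sum_{s\ge1}\frac{S_s-S_{s-1}}{S_s^m}\le S_0^{1-m}+\int_{S_0}^\infty\frac{dS}{S^m}=\alpha S_0^{1-m}=\alpha\|q^0\|^{-m}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:raid}
In every equilibrium, $\|q^0\|\ge\kappa(1/T-m/n)$.
\end{lemma}
\begin{proof}
Some miner has payoff at most $1/n$. For any $A>\|q^0\|$, she can buy $A/(m\kappa)$ in period $0$ and nothing later. This gives her a share of at least $1/m$ in that period, so $1/(mT)-A/(m\kappa)\le1/n$.
\end{proof}

\begin{lemma}\label{lem:preempt}
Let $\gamma=(1-\kappa)/2$. In every equilibrium with $n\ge2/\gamma$,
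\[\max_jq_j^0\ge\left(\frac{\gamma^{\alpha+1}}{2^{\alpha+2}\,T}\right)^{m-1}.\]
\end{lemma}
\begin{proof}
Fix any $b>\max_jq_j^0$, and a miner $i$ with payoff at most $1/n\le\gamma/2$. Let her instead buy $z=1-\gamma=\kappa+\gamma$ in period $0$ and nothing later. Write $q_j^t$ for the resulting holdings of a rival $j$.

In the equilibrium continuation from any period $t\ge1$, miner $j$ has nonnegative value and $i$ holds at least $z$. By \eqref{eq:net}, $j$ holds at some point of that continuation an amount $w\ge q_j^t$ with
\[w-q_j^{t-1}\le\frac{w^\alpha}{w^\alpha+z^\alpha}\le\min\left(\frac{\kappa w}z,\ \frac{w^\alpha}{z^\alpha}\right).\]
The first bound gives $w/z\le q_j^{t-1}/\gamma$. The second then gives $q_j^t-q_j^{t-1}\le(q_j^{t-1}/\gamma)^\alpha$. By induction, $q_j^t\le2q_j^0$ for all $t\le\tau=(\gamma/2)^\alpha b^{1-\alpha}$.

Since $\sum_{j\ne i}q_j^0\le1$ and $z\ge\gamma$, the rivals' total share in these periods is at most $(2/z)^\alpha b^{\alpha-1}\le1/\tau$. The deviation therefore earns at least $\gamma-\delta^\tau-1/\tau\ge\gamma-2T/\tau$. It follows that $\tau\le4T/\gamma$, which rearranges to the stated lower bound on $b$.
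\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:count}, and of Theorem~\ref{thm:equal}(i)]
Consider an equilibrium with $N$ participants. For the first bound we may assume that $N>mT$. As $n\ge N$, Lemmas~\ref{lem:entry} and~\ref{lem:raid} and Bernoulli's inequality give
\[N-m^2T\le N(1-mT/N)^m\le\alpha(T/\kappa)^m=m(\alpha T)^m.\]
If $N\ge2/\gamma$, Lemmas~\ref{lem:entry} and~\ref{lem:preempt} give $N=O(T^{m(m-1)})$.

Finally, let $b=\max_jq_j^0>0$. Since $\|q^0\|^\alpha\le b^{\alpha-1}\sum_jq_j^0\le b^{\alpha-1}$, the largest share is at least $b$. Lemma~\ref{lem:preempt} bounds this from below when $n\ge2/\gamma$. For smaller $n$, the largest share exceeds $\gamma/2$.
\end{proof}

\subsection{Punishments with a Single Small Enforcer}

The following proposition shows that the size required by Lemma~\ref{lem:preempt} is, up to a constant, also sufficient. Define $\sigma\in(0,1/4)$ by $\alpha4^\alpha\sigma^{\alpha-1}=1/2$, and let
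\[\phi(z)=\bigl(4\min(z,\sigma)\bigr)^\alpha.\]
The slope of $\phi$ is at most $1/2$, so $\phi(z)\le z/2$.

\begin{proposition}\label{prop:punish}
For each $\alpha>1$ there are constants $B,T_0$ such that the following holds for all $T\ge T_0$ and $n\ge3$, with $b_0=BT^{1-m}$. Every subgame has an equilibrium. If $\|k\|\le2$ and some rival of miner $j$ holds at least $b_0$, then the subgame at $k$ has an equilibrium in which $j$'s value is at most $\phi(k_j)$.
\end{proposition}

We use the following constants, each depending only on $\alpha$:
\begin{gather*}
\eps=\frac12\left(\frac\sigma{2\alpha}\right)^\alpha,\qquad L=\frac{2(\alpha+4)}\eps+2,\qquad\Lambda=\frac\alpha\sigma,\qquad\lambda=\frac{\sigma^{\alpha-1}}{L^{2\alpha}},\\
\xi=\frac\lambda{2^{\alpha+3}\Lambda},\qquad K=\frac{2^{\alpha+1}}{(\alpha-1)\xi},\qquad B=\left(\frac{2K}\eps\right)^{m-1}.
\end{gather*}
Let $\psi(b)=Kb^{1-\alpha}/T$, so that $\psi(b_0)=\eps/2$. One can think of $\psi(b)$ as an allowance for the revenue that a deviator collects while an enforcer of size $b$ grows. Take $T$ large enough that $b_0\le\sigma$ and $1/T\le\eps$. Note that $2\eps\le\sigma/2<1/8$.

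By \eqref{eq:deriv}, we have three facts.
\begin{enumerate}[label=(F\arabic*)]
\item Where $\|q\|\ge1/4$ and $q_j\le\sigma$, the function $U_j$ is strictly decreasing in $q_j$. Where $\|q\|\ge\alpha$, it is nonincreasing in $q_j$.
\item Where $\|q\|\ge\sigma$, every partial derivative of every $U_j$ is at most $\Lambda$ in absolute value.
\item Where $q_i\ge\sigma$ and $\|q\|\le L$, we have $\partial U_e/\partial q_i\le-\lambda q_e^\alpha$ for all $e\ne i$.
\end{enumerate}

Let $M_i(k)=\max_{z\ge k_i}U_i(z,k_{-i})$, which is nonincreasing in $k$. A \emph{fine} at state $k$ consists of a target $i$, an enforcer $e\ne i$, and a net payoff $u$ promised to the target. Write $b=k_e$, and call $F=M_i(k)-u$ the \emph{size} of the fine. The fine is \emph{admissible} if
\begin{gather}
k_i\ge\sigma,\qquad b\ge b_0,\qquad u\le0,\qquad F\ge0,\label{eq:a1}\\
u+k_i-\psi(b)\ge\eps/2,\label{eq:a2}\\
u-F-2\psi(b)\ge-(\alpha+2).\label{eq:a3}
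\end{gather}
In the associated \emph{fine plan}, the enforcer buys $h=\xi Fb^\alpha$, the target moves to the largest $p_i\ge k_i$ with $U_i(p)=u$, and everyone else stays put. Conditions \eqref{eq:a2} and \eqref{eq:a3} will keep the state bounded, no matter how often the target or the enforcer shirks.

\begin{lemma}\label{lem:fine}
For an admissible fine, the fine plan is well defined and satisfies
\[F\le1,\qquad h\le b,\qquad\Lambda h\le F/2,\qquad p_i-k_i\ge F/2,\qquad M_i(p)=u,\qquad1/4\le\|p\|\le L.\]
\end{lemma}
\begin{proof}
We have $u+F=M_i(k)\le1-k_i$. Hence $F\le1$ by \eqref{eq:a2}, and $k_i\le1-u\le\alpha+3$ by \eqref{eq:a3}. If $z$ attains $M_i(k)$, then \eqref{eq:a2} gives $x_i(z,k_{-i})-(z-k_i)\ge\eps/2$. So $z\le\alpha+4$ and $\eps/2\le x_i(z,k_{-i})\le z/\|k\|$, which gives $\|k\|\le L-2$. Since $\xi\Lambda L^\alpha\le1/2$, it follows that $\Lambda h\le F/2$ and $h\le\min(b,1)$.

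By (F2), $M_i(k_i,p_{-i})\ge u+F/2$. The function $U_i(\cdot,p_{-i})$ tends to $-\infty$ and has slope at least $-1$. Therefore $p_i$ exists, $p_i-k_i\ge F/2$, and $M_i(p)=u$. Also $p_i-k_i=x_i(p)-(u+k_i)\le1$, so $(k,p)$ is a plan and $\|p\|\le L$. If $\|p\|<1/4$, then $M_i(p)\ge U_i(1/4,p_{-i})\ge1/4$, contradicting $u\le0$.
\end{proof}

\begin{lemma}\label{lem:shirk}
If the target or the enforcer of an admissible fine buys less than prescribed, then there is an admissible fine at the resulting state whose plan satisfies \eqref{eq:ic}.
\end{lemma}
\begin{proof}
We keep the same target and enforcer, and mark the new quantities with primes.

\emph{The target shirks.} Suppose that she moves to $z\in[k_i,p_i)$. Then $M'=M_i(k')$ lies in $[u,u+F]$. Promise her $u'=u-d$, where $d=\frac{1-\delta}\delta(M'-u)\in[0,2F/T]$. Since $U_i(k')\le M'$, condition \eqref{eq:ic} holds. The new size is $F'=M'-u'\in[0,F+d]$, so \eqref{eq:a1} holds. Meanwhile the enforcer has grown to $b+h\le2b$, and
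\[\psi(b)-\psi(b+h)\ge\frac{K(\alpha-1)h}{T(2b)^\alpha}=\frac{2F}T\ge d.\]
As $u'+z\ge u+k_i-d$ and $u'-F'\ge u-F-2d$, both \eqref{eq:a2} and \eqref{eq:a3} are preserved.

\emph{The enforcer shirks.} Suppose that she moves to $b'\in[b,b+h)$. We discipline her by fining \emph{the target} again, by half as much, which dilutes the enforcer's share. By Lemma~\ref{lem:fine} and (F2), $M'=M_i(k')$ lies in $[u,u+F/2]$. Set $F'=F/2$, so that $u'=M'-F/2\in[u-F/2,u]$. Then
\[u'+p_i\ge u+k_i,\qquad u'-F'\ge u-F,\qquad\psi(b')\le\psi(b),\]
so the new fine is admissible. Its plan has $p_i'\ge p_i+F/4$ and $\|p'\|\le L$. Since $b\le b'\le2b$, it also has $p_e'\ge b$ and $|p_e'-p_e|\le2^\alpha h$. Change $e$'s coordinate first and then $i$'s. By (F2) and (F3),
\[U_e(k')\le U_e(p)+\Lambda h,\qquad U_e(p')\le U_e(p)+2^\alpha\Lambda h-\lambda b^\alpha F/4.\]
Since $\delta\ge1/2$ and $2^\alpha\Lambda h=\lambda b^\alpha F/8$, condition \eqref{eq:ic} follows.
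\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:punish}]
Consider the family consisting of all static plans, the plans of all admissible fines, and all plans of the following two kinds.
\begin{itemize}
\item \emph{Start-up plans.} Here $\|k\|<1/4$, two miners move to $1/4$, and the rest stay put.
\item \emph{Settling plans.} Here $\|k\|\ge1/4$, one miner $e$ moves to a point $p_e\ge b_0$ that attains $M_e(k)$, and the rest stay put.
\end{itemize}
Every state has a plan. Indeed, if $\|k\|\ge1/4$ and $(k,k)$ is not static, then some miner $e$ has a best response above $k_e$, and this is at least $\sigma\ge b_0$ by (F1).

Suppose that miner $j$ has a rival who holds at least $b_0$ at $k$. The family then offers two punishments.
\begin{enumerate}[label=(P\arabic*)]
\item If $k_j\le\sigma$, there is a plan with $p_j=k_j$ and $\|p\|\ge1/4$. Use a start-up plan for two other miners if $\|k\|<1/4$, and a settling plan for that rival otherwise.
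\item If $k_j>\sigma$ and $\|k\|\le\alpha+1$, there is a plan that gives $j$ value $\eps$. Use the fine with target $j$, that rival as enforcer, and $u=\eps-k_j$. It is admissible because $x_j(k)\ge2\eps$, so that $0\le F\le1$, and because $\psi(b)\le\eps/2$.
\end{enumerate}
In both cases $j$'s value is at most $\phi(k_j)$, and so her net payoff is at most $0$. By Lemma~\ref{lem:self}, it remains to verify \eqref{eq:ic} for fine, start-up and settling plans. In each of these, $\|p\|\ge1/4$, and every miner has a rival who holds at least $b_0$ at $p$. The one possible exception is the mover in a settling plan, and Observation~\ref{obs:static} covers all of her deviations.

\emph{Buying more than prescribed.} Let $z>p_j$. If $\|p\|\ge\alpha$ or $z\ge p_j+1$, Observation~\ref{obs:static} applies. Otherwise $\|k'\|\le\alpha+1$. If $z\le\sigma$, use (P1), which gives $U_j(p')\le U_j(k')\le U_j(p)$ by (F1). If $z>\sigma$, use (P2). The left side of \eqref{eq:ic} is then at most $2\eps-z$, so it suffices that
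\[x_j(p)+(z-p_j)\ge2\eps.\]
When $p_j\ge\sigma/2$, the first term is at least $(\sigma/2\alpha)^\alpha=2\eps$. Otherwise the second term is at least $\sigma/2\ge2\eps$.

\emph{Buying less than prescribed.} Lemma~\ref{lem:shirk} covers fine plans. In a start-up plan, $\|p\|\le3/4$, and each mover has share at least $1/3$ and net payoff at least $1/12$. If she buys less, then (P1) or (P2) applies, and the left side of \eqref{eq:ic} is at most $1/T<1/12$.
\end{proof}

\subsection{Proof of the Lower Bounds}

A \emph{schedule} is a path of play on which each miner $j$ buys an amount $r_j\ge0$ in one period $t_j$ and nothing in the others.

\begin{lemma}\label{lem:schedule}
Fix $\theta\in(0,1/4]$, and let $T$ be sufficiently large in terms of $\alpha$ and $\theta$. A schedule for $n\ge3$ miners is the outcome of an equilibrium if:
\begin{enumerate}[label=(\alph*)]
\item two miners buy at least $b_0$ in period $0$, and $\|q^t\|\le1/4$ for all $t$;
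\item every miner's payoff is nonnegative;
\item $\|q^0_{-j}\|\ge\kappa/((1-2\theta)T)$ for all $j$;
\item $2\alpha(r_j/\theta)^{\alpha-1}\le T\|q^0\|^\alpha$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
After the first departure from the schedule, play an equilibrium of the resulting subgame. If a single miner departed and bought less than one unit, use the equilibrium of Proposition~\ref{prop:punish} that punishes her; this is available by (a). Values along the schedule are nonnegative, so buying a unit or more is never profitable. Any other deviation by $j$ to a holding $z$ in period $t$ gives her net payoff at most
\[H(z)=x_j(z,q_{-j}^t)/T+\delta\phi(z)-z.\]

We claim that $H(z)\le-\theta z$. If $z\ge4/T$, the first two terms are at most $z/4$ and $z/2$. If $z\le4/T$, the first is at most $(1-2\theta)z$ by \eqref{eq:kappa} and (c), and the second is at most $(4z)^\alpha\le\theta z$ for large $T$.

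If $t\le t_j$, following the schedule gives a nonnegative net payoff by (b), so $j$ does not gain. If $t>t_j$, then $z>r_j$. By (a), her share on the schedule is always at least $(4r_j)^\alpha\ge\phi(r_j)$, so following it gives at least $H(r_j)\ge-r_j$. This rules out $z\ge r_j/\theta$. On $[r_j,r_j/\theta]$, the first term of $H$ has slope at most $1/2$ by \eqref{eq:deriv} and (d), as does the second. Hence $H(z)\le H(r_j)$ there too.
\end{proof}

Since the lemma allows $r_j=0$, the outcomes below survive the addition of any number of potential entrants.

\begin{proof}[Proof of Theorem~\ref{thm:equal}(ii)]
Let $3\le n\le1/(4b_0)=T^{m-1}/(4B)$ and $\theta=1/4$, and let everyone buy $r=1/(4n)$ in period $0$. Then $\|q^0\|=n^{-1/m}/4$, and (a) and (b) hold. For large $T$, (c) holds because $\|q^0_{-j}\|\ge\|q^0\|/2=\Omega(T^{-1/\alpha})$, and (d) holds because $\|q^0\|^\alpha=r^{\alpha-1}/4$.
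\end{proof}

To match Lemma~\ref{lem:entry}, we let miners enter in widely spaced waves, each miner just large enough to break even.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:count}]
We will choose $S_0\to0$, a constant $\theta\in(0,1/4]$, and a constant integer $J\ge0$. For $0\le\ell\le J$, put
\[S_\ell=(1+\theta)^\ell S_0,\qquad w_\ell=\left(\frac{S_\ell}{1-\theta}\right)^{m-1}.\]
Take an integer $\Delta$ with $\delta^\Delta\le\theta$. Two miners buy $b_0$ in period $0$. In period $\ell\Delta$, another $n_\ell$ miners buy $w_\ell$ each, where
\[n_0=\left\lfloor\frac{S_0-2b_0^\alpha}{w_0^\alpha}\right\rfloor,\qquad n_\ell=\left\lfloor\frac{S_\ell-S_{\ell-1}}{w_\ell^\alpha}\right\rfloor\quad(\ell\ge1).\]
In both cases below, $S_0\ge4b_0^\alpha$ and $w_\ell\le b_0$ for large $T$. Then (a) holds, and $\|q_{-j}^0\|^\alpha\ge S_0-2b_0^\alpha$ for all $j$.

During the $\Delta$ periods that begin with wave $\ell$, we have $\|q^t\|^\alpha\le S_\ell$. A member of that wave thus earns at least $(1-\theta)w_\ell^\alpha/S_\ell=w_\ell$, discounted to her entry date. The two large miners earn at least as much per unit as the members of wave $0$. So (b) holds.

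\emph{Case $\alpha<2$.} Fix a small $\theta$, take $J$ with $(1+\theta)^{J(1-m)}\le\theta$, and let $S_0=\bigl(\kappa/((1-3\theta)T)\bigr)^\alpha$. Then $w_\ell=\Theta(T^{-m})=o(b_0)$. Since $m>2$, we have $b_0=o(1/T)$, which gives (c). The left side of (d) is $O(1/T)$ and the right side is $\Theta(T^{1-\alpha})$, so (d) holds. As $w_\ell^\alpha=(S_\ell/(1-\theta))^m$, the number of participants is at least
\begin{align*}
&(1-\theta)^m\left((1-o(1))S_0^{1-m}+(1+\theta)^{-m}\int_{S_0}^{S_J}\frac{dS}{S^m}\right)-J-1\\
&\qquad\ge(1-o(1))\,\frac{(1-\theta)^{m+1}}{(1+\theta)^m}\,\alpha S_0^{1-m}.
\end{align*}
Finally, $\alpha S_0^{1-m}=(1-3\theta)^m\,m(\alpha T)^m$, and $\theta$ is arbitrarily small.

\emph{Case $\alpha\ge2$.} Take $\theta=1/4$, $J=0$ and $S_0=(Cb_0)^\alpha$ for a constant $C\ge4$. Then $w_0=\Theta(b_0^m)=o(b_0)$ and $\|q^0_{-j}\|^\alpha\ge S_0/2$. Since $m\le2$, we have $Tb_0\ge B$, so (c) and (d) hold once $C$ is large enough. The number of participants is $\Omega(S_0^{1-m})=\Omega(b_0^{-m})=\Omega(T^{m(m-1)})$.
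\end{proof}

\section{Conclusions and Discussion}

The bounds of \cite{AW} do not hold for all equilibria once patient miners can keep buying hardware. Cost asymmetries within a factor of order $\sqrt T$ are compatible with an equal division of the market. Economies of scale still limit the number of miners, but for $\alpha<2$ and identical costs, the best possible limit is asymptotically $m(\alpha T)^m$.

These results describe what equilibrium permits, and do not predict that mining will be decentralized. For instance, when $\alpha=1$ the one-shot equilibrium is a static plan, so it remains an equilibrium outcome. What follows is that a dynamic theory of natural oligopoly needs an assumption beyond subgame perfection. Our constructions suggest several candidates. They require miners to see who bought hardware, which pseudonymity makes difficult. They depend on history and use punishments that the miners might prefer to renegotiate. They also assume that hardware is never retired.

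Some quantitative questions remain. A factor of order $\ln\rho$ separates the two parts of Theorem~\ref{thm:costs}. The sharp bounds in Section~\ref{sec:eos} are asymptotic, and the threshold $T_0$ in our proof is very large; only Theorem~\ref{thm:equal}(iii) gives a construction for moderate $T$ when $\alpha>1$. Finally, like those of \cite{AW}, our upper bounds are proved for pure strategies only.

\appendix
\section{Proof of Theorem~\ref{thm:equal}(iii)}\label{app:explicit}

To apply Proposition~\ref{prop:prop}, we need a static plan at every state. We use the following theorem of Kukushkin \cite{Kuk}. Let $X_1,\dots,X_n\subset\mathbb R$ be nonempty and compact. For each $j$, let $\Gamma_j$ be an upper hemicontinuous, closed-valued correspondence from $\sum_{i\ne j}X_i$ to $X_j$ that has a nonincreasing selection. Then there is a vector $y$ with $y_j\in\Gamma_j(\sum_{i\ne j}y_i)$ for all $j$.

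\begin{lemma}\label{lem:exist}
If $1<\alpha\le1.1$ and all costs equal $1$, then every state $k$ has a static plan.
\end{lemma}
\begin{proof}
In the variables $y_j=q_j^\alpha$, a miner whose rivals have total $s$ earns $\pi(y,s)=y/(y+s)-y^{1/\alpha}$. Let $\bar y=(\alpha/4)^\alpha$. Marginal revenue is $\alpha x_j(1-x_j)/q_j$, which is less than $1$ when $q_j>\alpha/4$. So $j$'s constrained best responses lie in $X_j=[k_j^\alpha,\max(k_j^\alpha,\bar y)]$.

Let $\Gamma_j(s)$ be her set of constrained best responses to $\max(s,\bar y)$. This correspondence is closed-valued and upper hemicontinuous by the maximum theorem. Its largest element is nonincreasing in $s$, because either $X_j$ is a single point or $\partial^2\pi/\partial y\,\partial s=(y-s)/(y+s)^3\le0$ on the relevant range $y\le\bar y\le s$. Let $y$ be a fixed point, and write $s_j=\sum_{i\ne j}y_i$.

We claim that a miner with holding $y'$ who faces a total $s\ge\bar y$, where $y'+s<2\bar y$, gains by expanding. Her share $x$ is less than $1/2$. If $x<1/20$, moving to $\bar y$ earns more than $1/3-\alpha/4>1/20$. If $x\ge1/20$, write her marginal revenue as $\alpha f(x)/(y'+s)^{1/\alpha}$, where $f(x)=x^{1/m}(1-x)$. The function $f$ is concave, and $f(1/20)>1/2>f(1/2)$ because $m\ge11$. Hence $f(x)\ge f(1/2)$. As $\alpha f(1/2)=(2\bar y)^{1/\alpha}$, her marginal revenue exceeds $1$. This proves the claim.

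Miner $j$ is best responding at $y$ if $s_j\ge\bar y$ or $k_j^\alpha\ge\bar y$. Suppose that neither holds. The claim with $s=\bar y$ shows that $y_j=\bar y$. Any other miner $i$ then has $s_i\ge\bar y$ and $y_i+s_i<2\bar y$, so the claim contradicts $y_i\in\Gamma_i(s_i)$.
\end{proof}

Now measure holdings by $y=2(q/2\alpha)^\alpha$. Rewards are proportional to $y$, and a holding $y$ costs $C(y)=2\alpha(y/2)^{1/\alpha}$. The marginal cost $C'(y)=(2/y)^{1/m}$ is decreasing and at least $\min(1,2/y)$.

Let each miner hold $q=1/n$, which gives everyone payoff $0$. In the new units this is $y^*=2(2\alpha n)^{-\alpha}$. With $\rho=\alpha(2\alpha n)^{\alpha-1}$, we have $ny^*=1/\rho$ and $C'(y^*)\le\rho$. For $\alpha\le1.1$ and $3\le n\le(T/3000)^{(m-1)/2}$,
\[2000\rho^2\le2000\cdot1.21\cdot2.2^{0.2}\,n^{2(\alpha-1)}\le3000\,n^{2(\alpha-1)}\le T.\]
By Lemma~\ref{lem:exist}, all hypotheses of Proposition~\ref{prop:prop} hold, and it yields an equal split. \qed

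\end{document}
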